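\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theo}{{\bfseries Theorem}}[section]
\newtheorem{prop}[theo]{{\bfseries Proposition}}
\newtheorem{cor}[theo]{{\bfseries Corollary}}
\newtheorem{df}[theo]{{\bfseries Definition}}
\newtheorem{ex}[theo]{{\bfseries Example}}

\def\R{\mathbb R}
\def\O{\mathcal O}
\def\C{\mathcal C}
\def\one{\mathbf 1}
\def\zero{\mathbf 0}
\def\ep{\varepsilon}
\newcommand{\Pf}{{\bfseries Proof:}\ }
\newcommand{\EndPf}{\par$\Box$\vspace{.5cm}}

\numberwithin{equation}{section}

\begin{document}

\title[Guarded Smale Strategies]{Guarded Smale Strategies for the \\ N-Person Iterated Prisoner's Dilemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the symmetric $n$-person Iterated Prisoner's Dilemma we construct Smale
plans which restore cooperation when everyone uses them, and which otherwise
impose on each separate dissenter the best payoff bound compatible with
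cooperation. Both properties survive private observation errors that tend to
zero. In asymmetric dilemmas, plans which restore cooperation under such errors
and satisfy a Blackwell condition against each player exist exactly when some
path of mixed actions leads from defection to cooperation while keeping every
player below his cooperative payoff.
\end{abstract}

\maketitle

\section{Introduction}

Smale \cite{Sm} proposed that a player of the Iterated Prisoner's Dilemma should
base each move on the running average of the payoffs. This idea was developed by
Akin \cite{A17}, and Akin, Plaskacz and Zwierzchowska \cite{APZ} carried it to a
symmetric game with $n$ players. In that game, a round with $k$ cooperators pays
$p_k$ to a cooperator and $r_k$ to a defector. Their good plans compare a
player's own average with the population mean. If everyone uses them, the
averages converge to $P=(p_n,\dots,p_n)$. If only some do, then at every limit
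point other than $P$ the remaining players, the \emph{dissenters}, have a
\emph{mean} payoff below $p_n$ \cite[Corollary 4.3, Theorem 4.5]{APZ}. An
individual dissenter can still receive more than $p_n$
\cite[Example 4.7]{APZ}.

We remove this weakness in every case where it can be removed. We also drop the
assumption that the averages are known exactly: each player may act on a private
estimate, provided its error tends to zero. For the symmetric game we define
\emph{simple guarded plans}. They are deterministic, each player chooses his own
two parameters, and they behave as follows.
\begin{itemize}
\item If all the players eventually use them, the averages converge to $P$ from
any history. With exact observation, only finitely many defections ever occur
(Corollary \ref{stable}).

\item If $k$ players eventually use them, $1\le k<n$, then at any limit point
\emph{each} dissenter receives at most $\max(p_n,r_{n-k-1})$. If
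$r_{n-k-1}<p_n$, each receives strictly less than $p_n$ unless the limit point is
$P$. The plans do not depend on $k$, and the condition $r_{n-k-1}<p_n$ is
necessary for this conclusion even with arbitrary strategies. The bound of
\cite{APZ} on the dissenters' mean is retained (Theorem \ref{main}).
\end{itemize}
For instance, in the public goods game with $100$ players and multiplier $10$,
ten guarded players deter every dissenter. Ninety players sharing a good plan of
\cite{APZ} do not (Example \ref{pgg}).

The optimal bound has an analogue for asymmetric dilemmas. There, however,
recovery under observation errors meets a topological obstruction.
\begin{itemize}
\item Suppose that some path of independent mixed actions runs from universal
defection to universal cooperation and, before its end, gives each player less
than his cooperative payoff. Then there are randomized Smale plans which restore
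cooperation under vanishing errors and attain the optimal bound against every
coalition. Conversely, such a path exists whenever there are Smale plans which
restore cooperation under vanishing errors and satisfy a Blackwell condition
against single dissenters (Theorem \ref{path}). Some three-person dilemmas have
no such path (Example \ref{wall}).
\end{itemize}

Besides \cite{APZ}, the closest work is that of Kufel, Plaskacz and
Zwierzchowska \cite{KPZ}, who obtain a strong $\ep$-equilibrium in Smale plans for
three symmetric players with exact observation. Two of their ideas are used in
Section \ref{simple}: a player compares himself with the best paid player, and
the spread of the payoffs serves as a Lyapunov function. Their plans also secure
the payoff $r_0$, which we do not claim for ours. Behrstock, Bena\"im and Hirsch
\cite{BBH} treat Smale plans on networks.

The requirement that no single member of a coalition should gain is the
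\emph{resilience} of \cite{ADGH}. With perfectly observed moves our bound is the
one given by the grim trigger, which never restores cooperation. Among
strategies that read the recent moves, see \cite{HWTN} for control of the mean,
\cite{HMCN} for the error-correcting all-or-none strategies, and \cite{LH,MB}
for control of individual opponents in the linear public goods game. Our
contribution is to obtain the optimal bound together with recovery from
approximate, private knowledge of the averages alone.

\section{The Game}

The players form the set $N=\{1,\dots,n\}$, with $n\ge2$. When $A\subset N$ is the
set of cooperators, the payoff vector is $U(A)\in\R^n$. We put $P=U(N)$ and
define the \emph{deficit} of $X=(x_1,\dots,x_n)\in\R^n$ by
$$\delta(X)=\frac1n\sum_{i=1}^n(P_i-x_i).$$

We make three assumptions throughout. First, cooperation helps the others:
\begin{equation}\label{A1}
U_i(A\cup\{j\})>U_i(A)\quad\text{for } j\notin A,\ i\ne j.
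\end{equation}
Second, it is costly to the cooperator:
\begin{equation}\label{A2}
U_j(A\cup\{j\})<U_j(A)\quad\text{for } j\notin A.
\end{equation}
Third, universal cooperation is better for everyone than universal defection,
and it alone maximizes the total payoff:
\begin{equation}\label{A3}
U_i(\emptyset)<P_i\ \text{ for all } i,\qquad
\delta(U(A))>0\ \text{ for } A\ne N.
\end{equation}

The game is \emph{symmetric} if $U_i(A)=p_{|A|}$ for $i\in A$ and
$U_i(A)=r_{|A|}$ for $i\notin A$. Write $m_k$ for the mean payoff in a round with
$k$ cooperators. The assumptions then read
$$r_0<\dots<r_{n-1},\quad p_1<\dots<p_n,\quad p_k<r_{k-1},\quad
m_k<p_n\ \ (k<n).$$
In particular $p_k<m_k<r_k$ for $0<k<n$. The games of \cite{APZ} are the
symmetric games which also satisfy $m_0<m_1<\dots<m_n$.

Let $Q=[0,1]^n$, with $\zero=(0,\dots,0)$ and $\one=(1,\dots,1)$. For $q\in Q$,
let $U(q)$ be the expected payoff vector when the players cooperate
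independently with probabilities $q_j$. This is a polynomial which is affine in
each $q_j$. Its coordinate $U_i$ is strictly decreasing in $q_i$ and strictly
increasing in the other variables, and $\delta(U(q))>0$ for $q\ne\one$.

\section{The Outcome Region and the Guard Cone}

Let $S^t$ be the payoff vector in round $t$ and let
$s^T=\frac1T\sum_{t\le T}S^t$. These averages lie in the convex hull $\O$ of the
vectors $U(A)$. A \emph{limit point} always means a limit point of $\{s^T\}$.
We use the maximum norm and put
$$\gamma=\min_{A\ne N}\delta(U(A))>0,\qquad L=\max_{A}\delta(U(A)).$$
There is a constant $K$ with
\begin{equation}\label{norm}
\|P-X\|\le K\,\delta(X)\quad\text{for } X\in\O,
\end{equation}
since such an inequality holds at the points $U(A)$ and passes to convex
combinations. So $\delta>0$ on $\O\setminus\{P\}$.

After round $T$, player $j$ has an \emph{estimate} $\hat s^T(j)\in\R^n$ of $s^T$.
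Its \emph{error} is $\|\hat s^T(j)-s^T\|$. Given the whole past, which includes
these estimates and any other random signals, the players choose their next
actions independently. We write $q^T\in Q$ for their conditional probabilities
of cooperating in round $T+1$. Statements about a random play are meant almost
surely.

\begin{df}
A \emph{Smale plan} is a Borel function $\sigma:\R^n\to[0,1]$. Player $j$
\emph{follows} $\sigma$ in round $T+1$ if $q^T_j=\sigma(\hat s^T(j))$. He
\emph{eventually uses} $\sigma$ if he follows it in all but finitely many rounds
and his errors tend to $0$. A profile $(\sigma_1,\dots,\sigma_n)$ is
\emph{robustly stable} if $s^T\to P$ in every play in which each player $j$
eventually uses $\sigma_j$.
\end{df}

{\bfseries Remark:} The setting of \cite{APZ} is the case of zero error.
Vanishing errors also cover noise of constant strength. Suppose that a player
misreads each action independently, with a known probability $\zeta<\frac12$. If
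he sees $\tilde a\in\{0,1\}^n$ in round $t$, then the polynomial $U$ evaluated at
$(\tilde a-\zeta\one)/(1-2\zeta)$ is a bounded, unbiased estimate of $S^t$. By the
strong law for martingales, the average of these estimates has error tending to
$0$.
\vspace{.5cm}

Our basic tool is a form of Blackwell's argument for a half-space \cite{Bl};
compare \cite[Proposition 3.3]{APZ}.

\begin{prop}\label{half}
In any play, the following holds almost surely for all affine maps
$\Lambda:\R^n\to\R$. Suppose that for every $\xi>0$ the implication
$$\Lambda(s^T)>\xi\quad\Longrightarrow\quad\Lambda(U(q^T))\le\xi$$
is true for all large $T$. Then $\limsup\Lambda(s^T)\le0$.
\end{prop}

\Pf The martingale $R_T=\sum_{t=0}^{T-1}(S^{t+1}-U(q^t))$ has bounded increments.
Hence $R_T/T\to0$ almost surely, and so $\max_{t\le T}\|R_t\|=o(T)$.

Fix $\xi$ and let the implication hold from time $T_0$ on. For $T>T_0$ let $t$ be
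the last time in $[T_0,T]$ with $\Lambda(s^t)\le\xi$, or let $t=T_0$ if there is
none. Since $\Lambda$ is affine,
$$T\Lambda(s^T)=t\Lambda(s^t)+\sum_{v=t}^{T-1}\Lambda(U(q^v))+o(T).$$
The first term is at most $\xi t+O(1)$. The summand with $v=t$ is bounded and the
others are at most $\xi$. Thus $\limsup\Lambda(s^T)\le\xi$.
\EndPf

\begin{df}
For $0<\kappa<1$ the \emph{guard cone} is
$$\C_\kappa=\{X\in\R^n: P_i-x_i\ge\kappa\,\delta(X)\text{ for all } i\}.$$
A Smale plan is \emph{$\kappa$-guarded} if it vanishes outside $\C_\kappa$. It is
\emph{guarded} if this holds for some $\kappa$.
\end{df}

So a guarded player cooperates only while everyone appears to bear a definite
share of the deficit. Averaging over $i$ shows that $\delta\ge0$ on $\C_\kappa$.
Hence the cones grow as $\kappa$ decreases, and finitely many guarded plans are
$\kappa$-guarded for a common $\kappa$.

Let $G$ be a nonempty proper subset of $N$, and call the other players
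dissenters. A \emph{weighting} is a probability vector $w$ supported on the
dissenters. It may select one of them, or average over any group of them. Define
$$\beta(G,w)=\max\{w\cdot U(A):A\cap G=\emptyset\}.$$

\begin{theo}\label{deter}
Let $w$ be a weighting and let $\beta=\beta(G,w)$.

(a) If the players of $G$ eventually use $\kappa$-guarded plans, then every limit
point $X$ satisfies
\begin{equation}\label{bound}
w\cdot X\le\max(w\cdot P,\beta).
\end{equation}
If moreover $\beta<w\cdot P$, then with $c=\min(\kappa,(w\cdot P-\beta)/L)>0$,
\begin{equation}\label{strict}
w\cdot X\le w\cdot P-c\,\delta(X).
\end{equation}

(b) Whatever strategies the players of $G$ use, the dissenters can ensure by
constant actions that $w\cdot S^t\ge\beta$ in every round. If
$\beta\ge w\cdot P$, then $P$ is not a limit point of the resulting play.
\end{theo}

\Pf (a) Let $\Lambda$ be an affine map which is nonpositive on $\C_\kappa$ and at
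every $U(A)$ with $A\cap G=\emptyset$. Let $\xi>0$. If $\Lambda(s^T)>\xi$ and $T$ is
large, then $\Lambda$ is positive at the estimate of each player of $G$. These
players all defect, so $\Lambda(U(q^T))\le0$. Proposition \ref{half} gives
$\Lambda(X)\le0$.

The map $Y\mapsto w\cdot Y-\max(w\cdot P,\beta)$ has both required properties.
When $\beta<w\cdot P$, so does $Y\mapsto c\,\delta(Y)-w\cdot(P-Y)$, because
$c\le\kappa$ and $cL\le w\cdot P-\beta$.

(b) Let $A$ attain the maximum defining $\beta$. Let the members of $A$ always
cooperate and the other dissenters always defect. Then $w\cdot S^t\ge\beta$ by
(\ref{A1}). Also by (\ref{A1}), $w\cdot U(N\setminus G)<w\cdot P$. So if
$\beta\ge w\cdot P$, then $A\ne N\setminus G$. Some dissenter then always
defects, and $\delta(s^T)\ge\gamma$.
\EndPf

Thus (\ref{bound}) is the best possible bound for any strategies of $G$ which
permit convergence to $P$, and guarded plans attain it for all $G$ and $w$ at
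once. Of course, permanent defection is guarded too. The real problem is to find
guarded plans which are robustly stable.

\section{Simple Guarded Plan}\label{simple}

In this section the game is symmetric. For $X\in\R^n$ we write $y$ for the mean
of its coordinates and $h$ for the largest one, so that $\delta(X)=p_n-y$.

\begin{df}
Let $0<\ep_j<\frac12\le\theta_j<1$. The \emph{simple guarded plan} for player $j$
with these parameters cooperates at $X$ when
\begin{equation}\label{tests}
h-x_j\le\ep_j(p_n-y)\qquad\text{and}\qquad h-y\le\theta_j(p_n-y),
\end{equation}
and defects otherwise.
\end{df}

The second test says exactly that $X\in\C_{1-\theta_j}$, so the plan is guarded.
The first test keeps the payoffs from drifting apart when players with different
parameters or estimates disagree about the second.

\begin{theo}\label{count}
Assign a simple guarded plan to each player and consider any play. Call a round
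\emph{irregular} if it is the first round or if some player's action differs
from what his plan prescribes at his estimate. Let $M_T$ be the number of
irregular rounds among the first $T$. Let $e_t$ be the largest error after round
$t$, and let $E_T=3\max_{1\le t\le T}te_t$.

Then at most $C(M_T+E_T)$ of the first $T$ rounds contain a defection, where $C$
depends only on the game and the parameters.
\end{theo}

\Pf Put
$$\eta=\min_{i,j}\min(\ep_i,\theta_i-\ep_j)>0,\qquad
\Delta=\max_{0<k<n}(r_k-p_k).$$
After round $T$, let $D_T=T\delta(s^T)\ge0$, let
$a_i=T(\max_l s^T_l-s^T_i)\ge0$ be the lag of player $i$ in total payoff, and let
$W_T=\max_i a_i$ be the spread of the totals.

An error $e$ changes the difference between the two sides of either test in
(\ref{tests}) by at most $3e$. Also, $T(h-y)\le W_T$ at $s^T$. So if round $T+1$
is regular, then
\begin{align}
j\text{ cooperates}\ &\Longrightarrow\ a_j\le\ep_jD_T+E_T,\label{co}\\
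i\text{ defects}\ &\Longrightarrow\ a_i>\ep_iD_T-E_T\ \text{ or }\
W_T>\theta_iD_T-E_T.\label{de}
\end{align}

We first bound the spread. Suppose that round $T+1$ is regular and that
$W_{T+1}>W_T$. Let $i$ have the highest total and $j$ the lowest after this
round. Before the round, the difference of their totals was $a_j-a_i\le W_T$.
It has grown, so $i$ defected and $j$ cooperated, and
$$W_T<W_{T+1}\le a_j-a_i+\Delta.$$
Since $a_j\le W_T$, it follows that $a_i<\Delta$. From (\ref{co}) we get
\begin{equation}\label{grow}
W_T<W_{T+1}\le\ep_jD_T+E_T+\Delta.
\end{equation}
The first alternative in (\ref{de}) now gives $\ep_iD_T<\Delta+E_T$, and the
second gives $(\theta_i-\ep_j)D_T<\Delta+2E_T$. In both cases
$\eta D_T<\Delta+2E_T$. Substituting in (\ref{grow}) and using $\ep_j+\eta<1$, we
find that $W_{T+1}\le(\Delta+2E_T)/\eta$.

An irregular round raises the spread by at most $\Delta$. Since $E_T$ and $M_T$
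are nondecreasing, induction gives
$$W_T\le B_T:=(\Delta+2E_T)/\eta+\Delta M_T\quad\text{for all } T.$$

Next we bound the deficit. If a regular round $T+1$ contains a defection, then
either alternative in (\ref{de}) gives $\eta D_T<W_T+E_T\le B_T+E_T$. A round
without defection leaves $D_T$ unchanged, and no round adds more than $L$. A
second induction gives
$$D_T\le(B_T+E_T)/\eta+L(M_T+1).$$
Each round containing a defection contributes at least $\gamma$ to $D_T$. As
$M_T\ge1$, the theorem follows.
\EndPf

\begin{cor}\label{stable}
Every profile of simple guarded plans is robustly stable. If all players
eventually use their plans and $e_T=O(1/T)$, in particular if observation is
exact, then only finitely many defections occur.

In any play with $\limsup M_T/T\le\xi$ and $\limsup e_T\le\xi$, the rounds
containing a defection have upper density at most $4C\xi$.
\end{cor}

\Pf We have $\limsup E_T/T\le3\limsup e_T$, and $E_T$ is bounded if $e_T=O(1/T)$.
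When all players eventually use their plans, $M_T$ is bounded. Each claim now
follows from Theorem \ref{count}.
\EndPf

We come to the main result for symmetric games.

\begin{theo}\label{main}
In a symmetric game, let $1\le k\le n-1$ and suppose that players $1,\dots,k$
eventually use simple guarded plans, while the others play arbitrarily. Let
$X=(x_1,\dots,x_k,z_{k+1},\dots,z_n)$ be a limit point other than $P$, and let
$y$ be its mean.

(a) Every dissenter $i$ has $z_i\le\max(p_n,r_{n-k-1})$. If $r_{n-k-1}<p_n$, then
every dissenter has $z_i<p_n$.

(b) The mean payoff of the dissenters is less than $p_n$.

(c) For all $j\le k<i$ we have $z_i-x_j\le\ep_j(p_n-y)$.

(d) If $k\le n-2$ and $z_{k+1}\ge p_n$, then the mean $\tilde z$ of
$z_{k+2},\dots,z_n$ satisfies $\tilde z<y<x_j$ for every $j\le k$.

Part (a) is sharp: against arbitrary strategies of players $1,\dots,k$, the
dissenters can arrange that one of them defects and receives at least
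$r_{n-k-1}$ in every round.
\end{theo}

\Pf Let $G=\{1,\dots,k\}$. Since $X\ne P$, we have $\delta(X)=p_n-y>0$.

(a) When $G$ defects, dissenter $i$ does best by defecting while the other
$n-k-1$ dissenters cooperate. So $\beta(G,w)=r_{n-k-1}$ for the weighting
concentrated on $i$, and Theorem \ref{deter} applies. These same actions prove
the sharpness statement.

(b) When $G$ defects, its members receive the highest payoff of the round. The
dissenters' mean is then at most the population mean, which is below $p_n$. So
$\beta(G,w)<p_n$ for the uniform weighting, and (\ref{strict}) applies.

(c) Let $\Lambda(Y)=Y_i-Y_j-\ep_j\delta(Y)$. If $\Lambda(s^T)>\xi>0$ and $T$ is
large, then the estimate of player $j$ fails the first test in (\ref{tests}). He
defects, so nobody is paid more than he is, and $\Lambda(U(q^T))\le0$. Apply
Proposition \ref{half}.

(d) By (c), $p_n-x_j\le z_{k+1}-x_j<p_n-y$. So the first $k+1$ coordinates of $X$
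all exceed $y$, and the mean of the rest is below $y$.
\EndPf

Parts (b) and (d) give the deterrence conclusions of \cite[Theorem 4.5]{APZ},
with (d) now holding for each good player separately. That theorem also says
that its good players trail the dissenters on average. Part (c) limits how far a
guarded player can trail any one dissenter.

Our plans use one statistic, $h$, which the plans of \cite{APZ} do not. We now
show what is lost without it. A \emph{mean plan} is a Borel function
$\sigma:\R^2\to\{0,1\}$, which player $j$ applies to $(x_j,y)$. The good simple
Smale plans of \cite{APZ} are mean plans. They cooperate when
$p_n-y\ge\lambda(p_n-x_j)$, for a suitable $\lambda<1$. The attack below extends
the one in \cite[Example 4.6]{APZ}.

\begin{prop}\label{mean}
Assume that $m_0<\dots<m_n$. Let $\sigma$ be a good simple Smale plan, or any mean
plan which is robustly stable when assigned to all players. Let $1\le k\le n-2$,
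$l=n-k-1$ and
$$\alpha=\frac{r_l-m_l}{(r_l-m_l)+(m_{n-1}-p_{n-1})}.$$
There is a play with exact observation in which players $1,\dots,k$ eventually
use $\sigma$ and $\liminf s^T_n>(1-\alpha)r_l+\alpha r_{n-1}$.
\end{prop}

\Pf Put $Z(f)=(1-f)(r_l,m_l)+f(p_{n-1},m_{n-1})$. Then $0<\alpha<1$ and
$Z(\alpha)=(y^*,y^*)$, where $r_0<y^*<p_n$.

We claim that $\sigma=1$ near $(y^*,y^*)$. For a good simple Smale plan this holds
because $\lambda<1$. In the other case, suppose that $\sigma(Y_T)=0$ for points
$Y_T\to(y^*,y^*)$. We construct a play in which all players act alike, beginning
with defection, so that $s^T=y_T\one$. When $y_T\le y^*$, the estimates are
exact. When $y_T>y^*$, player $j$ gets the estimate with $(x_j,y)=Y_T$ whose other
coordinates are equal to each other. In the latter case everyone defects and
receives $r_0$. Proposition \ref{half} gives $\limsup y_T\le y^*$. So the errors
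tend to $0$ although $s^T\not\to P$, which contradicts robust stability.

Choose $b>0$ with $\alpha+2b\le1$ and $\sigma(Z(f))=1$ for
$\alpha\le f\le\alpha+2b$. Let player $n$ always defect and let players
$k+1,\dots,n-1$ always cooperate. Let players $1,\dots,k$ cooperate for the first
$T_0\ge1/b$ rounds and then follow $\sigma$. They all act alike, and their data is
$Z(f_T)$, where $f_T$ is their frequency of cooperation.

We have $f_{T_0}=1$. If $T\ge T_0$ and $f_T\ge\alpha+b$, then the frequency can fall
only when $f_T>\alpha+2b$, and it falls by less than $b$. Hence
$f_T\ge\alpha+b$ for all $T\ge T_0$. Finally,
$s^T_n=(1-f_T)r_l+f_Tr_{n-1}$ and $r_{n-1}>r_l$.
\EndPf

\begin{ex}\label{pgg}
Consider the public goods game $r_k=\rho k/n$, $p_k=\rho k/n-1$, with
$1<\rho<n$. If $k>n/\rho-1$, then $k$ players with simple guarded plans keep
every dissenter below $p_n$ at every limit point other than $P$. If
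$1\le k\le n-\rho$, then against $k$ players who eventually use a common plan as in
Proposition \ref{mean}, a dissenter can receive more than $p_n$.
\end{ex}

\Pf Here $p_n=\rho-1$, so $r_{n-k-1}<p_n$ means $k+1>n/\rho$. For the second claim,
$r_l-m_l=l/n$ and $m_{n-1}-p_{n-1}=1/n$. Thus $\alpha=l/(l+1)$ and
$$(1-\alpha)r_l+\alpha r_{n-1}=\rho-\frac{\rho}{n-k}\ge p_n.$$
\EndPf

{\bfseries Remark:} In \cite[Example 4.7]{APZ}, where a dissenter exceeds $p_n$
against a good plan, $p_k=2k-2$ and $r_k=2k+1$. Since $r_{n-2}<p_n$, a single
guarded player deters every dissenter in that game, for every $n$.

\section{Asymmetric Games}

We return to an arbitrary game satisfying (\ref{A1})--(\ref{A3}).

\begin{df}
A \emph{low path} is a continuous map $\phi:[0,1]\to Q$ with $\phi(0)=\zero$,
$\phi(1)=\one$, and $U_i(\phi(\tau))<P_i$ for all $i$ and all $\tau<1$.

A profile of Smale plans is \emph{firm} if, for each $i$, every
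$X\in\O\setminus\{P\}$ with $x_i\ge P_i$ has a neighborhood with the following
property. When the other players follow their plans at estimates in this
neighborhood, the expected payoff of $i$ in that round is at most $P_i$, even if
he defects.
\end{df}

Firmness is a version of Blackwell's condition for the half-space $x_i\le P_i$
which allows for small errors. It concerns single dissenters only. A profile of
guarded plans is firm, since such an $X$ lies outside the closed cone $\C_\kappa$
and $U_i(\emptyset)<P_i$.

Let $V=\{q\in Q:U_i(q)<P_i\text{ for all } i\}$ and let $V_0$ be the component of
$V$ containing $\zero$. All topological notions are relative to $Q$. The set $V_0$
is open and path connected. Its boundary $\partial V_0$ does not meet $V$, so at
each $q\in\partial V_0$ we have $U_i(q)=P_i$ for some $i$.

\begin{prop}\label{margin}
A low path exists if and only if $\one\in\overline{V_0}$. In that case there are a
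low path $\phi$ and $\kappa\in(0,\frac13)$ with $U(\phi(\tau))\in\C_{3\kappa}$ for
all $\tau$.
\end{prop}

\Pf A low path stays in $V_0$ until its end, so its existence implies
$\one\in\overline{V_0}$.

Conversely, assume that $\one\in\overline{V_0}$ and put $f(d)=P-U(\one-d)$. The
$j$th column of the Jacobian $B=Df(\zero)$ is $P-U(N\setminus\{j\})$. So $B$ has
positive off-diagonal entries by (\ref{A1}), and positive column sums by
(\ref{A3}). Perron's theorem, applied to $B$ plus a large multiple of the
identity, gives a vector $v$ with positive coordinates and $Bv=\mu v$. Summing
the coordinates shows that $\mu>0$.

Choose $b\in(0,1)$ so that $Df(d)v\ge\mu v/2$ coordinatewise on $[0,b]^n$, and
rescale $v$ to lie in $(0,b/2]^n$. Then
\begin{equation}\label{push}
f(d+tv)\ge f(d)+t\mu v/2\quad\text{for } d\in[0,b/2]^n,\ 0\le t\le1.
\end{equation}
In particular, $\one-tv\in V$ for $0<t\le1$. If $d$ is small and $\one-d\in V_0$,
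then by (\ref{push}) the segment from $\one-d$ to $\one-d-v$ lies in $V$, and so
in $V_0$. Letting $d\to\zero$ gives $\one-v\in\overline{V_0}\cap V=V_0$.

Let $\phi$ run from $\zero$ to $\one-v$ inside $V_0$ and then straight to $\one$. On
the first part, each $P_i-U_i$ has a positive lower bound by compactness. At a
point $\one-tv$ of the second part, $P_i-U_i\ge t\mu v_i/2$ and the deficit is
$O(t)$. So any small enough $\kappa$ will do.
\EndPf

To treat discontinuous plans we use their convex envelopes, a standard device
for differential inclusions; compare \cite{BHS}. Given a profile, let $F_j(q)$ be
the closed interval between the lower and upper limits of $\sigma_j$ at the point
$U(q)$, where the value at that point is included in taking the limits. Put
$F(q)=\prod_jF_j(q)$. This correspondence has a closed graph.

\begin{prop}\label{rest}
Let $G\subset N$ and $q\in Q$, and suppose that $q_j\in F_j(q)$ for all $j\in G$.
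Then there is a play in which the players of $G$ eventually use their plans and
$s^T\to U(q)$.
\end{prop}

\Pf A player $j\notin G$ cooperates with probability $q_j$ in each round. For
$j\in G$ write $q_j=\alpha_j\min F_j(q)+(1-\alpha_j)\max F_j(q)$ with
$\alpha_j\in[0,1]$. Choose sequences $Y^T(j)$ and $Z^T(j)$ tending to $U(q)$, along
which $\sigma_j$ tends to $\min F_j(q)$ and $\max F_j(q)$ respectively. By
independent coin tosses, let $\hat s^T(j)$ be $Y^T(j)$ with probability $\alpha_j$
and $Z^T(j)$ otherwise.

The actions are then independent across players and rounds, and the probability
that $j$ cooperates tends to $q_j$. By the strong law of large numbers,
$s^T\to U(q)$. The estimates have the same limit, so the errors tend to $0$.
\EndPf

We will use Kakutani's theorem \cite{Ka}. It states that a correspondence $H$
from a nonempty compact convex subset of $\R^n$ to itself, with closed graph and
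nonempty convex values, has a point $q\in H(q)$.

\begin{theo}\label{path}
For a game satisfying (\ref{A1})--(\ref{A3}) the following are equivalent.

(a) There is a low path.

(b) There is a robustly stable profile of guarded plans.

(c) There is a robustly stable firm profile of Smale plans.

A profile as in (b) attains the optimal bounds of Theorem \ref{deter} for all $G$
and $w$.
\end{theo}

\Pf (a) $\Rightarrow$ (b). Take $\phi$ and $\kappa$ from Proposition
\ref{margin}. Let $\tau(X)$ be the largest $\tau\in[0,1]$ with
$X\in\C_{(1+\tau)\kappa}$, and let $\tau(X)=0$ if there is none. Define
$$\sigma_j(X)=\phi_j(\tau(X)).$$
These plans are $\kappa$-guarded and equal $1$ on $\C_{2\kappa}$. They are
continuous where $\delta>0$, since there $\tau(X)$ is the number
$\min_i(P_i-x_i)/(\kappa\delta(X))-1$ truncated to $[0,1]$.

Suppose that all players eventually use these plans. Put
$\Lambda_i(X)=3\kappa\delta(X)-(P_i-x_i)$, so that $\Lambda_i(U(\phi(\tau)))\le0$ for
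all $\tau$. Fix $\xi>0$. By (\ref{norm}), $\Lambda_i(s^T)>\xi$ implies that $s^T$ lies
in the compact set
$$\{X\in\O:\delta(X)\ge\xi/(1+K)\}.$$
The plans are uniformly continuous on a neighborhood of this set, and the errors
tend to $0$. So along such times $q^T-\phi(\tau(s^T))\to0$, and
$\Lambda_i(U(q^T))\le\xi$ once $T$ is large. Proposition \ref{half} gives
$\limsup\Lambda_i(s^T)\le0$ for every $i$.

Now suppose that $\delta(s^T)>\xi$ and that $T$ is large. Then for all $i$,
$$P_i-s^T_i\ge3\kappa\delta(s^T)-\kappa\xi/2\ge2\kappa\delta(s^T)+\kappa\xi/2.$$
Hence every estimate lies in $\C_{2\kappa}$, and $q^T=\one$. Proposition
\ref{half} with $\Lambda=\delta$ gives $\delta(s^T)\to0$, and so $s^T\to P$.

(b) $\Rightarrow$ (c). We have seen that guarded profiles are firm.

(c) $\Rightarrow$ (a). Suppose that there is no low path, so that
$\one\notin\overline{V_0}$. Define
$$H(q)=\begin{cases}
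F(q)&\text{if } q\in V_0,\\
\{tf:0\le t\le1,\ f\in F(q)\}&\text{if } q\in\partial V_0,\\
\{\zero\}&\text{if } q\notin\overline{V_0}.
\end{cases}$$
The graph is closed and the values are convex, so there is a point $q\in H(q)$.
Since $\zero\in V_0$, we have $q\in\overline{V_0}$. Thus $q\ne\one$ and $U(q)\ne P$.
Robust stability and Proposition \ref{rest} show that $q\notin F(q)$. Therefore
$q\in\partial V_0$, and $q=tf$ with $f\in F(q)$ and $t<1$.

Choose $i$ with $U_i(q)=P_i$. Some $j\ne i$ has $q_j>0$, for otherwise
$U_i(q)\le U_i(\zero)<P_i$. For this $j$ we have $f_j>q_j$. Define $q'$ by $q'_i=0$
and $q'_l=\max F_l(q)$ for $l\ne i$. Then $q'_l\ge f_l\ge q_l$ for $l\ne i$, and
$q'_j>q_j$. By monotonicity, $U_i(q')>U_i(q)=P_i$.

On the other hand, give each player $l\ne i$ estimates tending to $U(q)$ along
which $\sigma_l$ tends to $q'_l$. Firmness at $U(q)$ yields $U_i(q')\le P_i$, a
contradiction.
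\EndPf

Unlike the plans of Section \ref{simple}, these plans randomize, and the players
must share $\phi$ and $\kappa$. The next result shows that low paths are common.
Its second hypothesis is a core condition on $P$.

\begin{prop}\label{core}
A low path exists in each of the following cases.

(a) The game is symmetric, or $U$ is an affine function of $q$.

(b) There is no nonempty proper subset $J$ of $N$ and $q\in Q$ such that $q_j=0$
for $j\notin J$ and $U_i(q)\ge P_i$ for all $i\in J$. In particular, this holds
when $n=2$.
\end{prop}

\Pf (a) Take $\phi(\tau)=\tau\one$. In a symmetric game all coordinates of
$U(\tau\one)$ are equal, and the deficit is positive for $\tau<1$. In the affine
case $U(\tau\one)=\tau P+(1-\tau)U(\zero)$.

(b) Suppose that $\one\notin\overline{V_0}$ and put $g=P-U$. For $q\ne\one$ we have
$\max_ig_i(q)>0$. For an integer $\nu\ge1$ define
$$\psi^\nu_j(q)=1-\min\Big(1,\ \frac{\nu\max(g_j(q),0)}{\max_ig_i(q)}\Big).$$
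The map $\psi^\nu:Q\setminus\{\one\}\to Q$ is continuous, and each of its values has
a zero coordinate. Hence Kakutani's theorem applies to
$$H(q)=\begin{cases}
\{\one\}&\text{if } q\in V_0,\\
\text{the segment } [\psi^\nu(q),\one]&\text{if } q\in\partial V_0,\\
\{\psi^\nu(q)\}&\text{if } q\notin\overline{V_0},\ q\ne\one,\\
\{f\in Q:\sum_jf_j\le n-1\}&\text{if } q=\one.
\end{cases}$$
A fixed point $q^{(\nu)}$ is neither equal to $\one$ nor in $V_0$. If
$g_j(q^{(\nu)})\le0$, then $\psi^\nu_j(q^{(\nu)})=1$ and so $q^{(\nu)}_j=1$. But then
monotonicity and $q^{(\nu)}\ne\one$ give $g_j(q^{(\nu)})>0$. Thus $q^{(\nu)}\in V$. It
follows that $q^{(\nu)}\notin\partial V_0$, and so $q^{(\nu)}=\psi^\nu(q^{(\nu)})$.

Let a subsequence converge to $q$ as $\nu\to\infty$. Then $g(q)\ge0$, the point $q$
has a zero coordinate, and $q\notin V_0$. If $g_j(q)>0$, then $q^{(\nu)}_j=0$ far
along the subsequence, and so $q_j=0$. Let $J=\{i:g_i(q)=0\}$. This set is proper
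because $q\ne\one$, and nonempty because $q\ne\zero$. This contradicts the
hypothesis.

When $n=2$, the set $J$ could only consist of a single player $i$, who receives at
most $U_i(\zero)<P_i$. So the hypothesis holds.
\EndPf

We end with a game which has no low path. In this game robust stability is
incompatible with the bound (\ref{bound}) for all Smale plans, firm or not.

\begin{ex}\label{wall}
Let $n=3$, let $u(a,b)=2ab+16(1-a)b+(1-a)(1-b)$, and let
$$U_1=u(q_1,q_2)+q_3,\quad U_2=u(q_2,q_1)+q_3,\quad U_3=13(q_1+q_2)-q_3.$$
This game satisfies (\ref{A1})--(\ref{A3}), with $P=(3,3,25)$, and has no low path.
By defecting, either of the players $1,2$ holds the other to at most $2$. Yet for
every robustly stable profile there is a play in which one of these two
eventually uses his plan and the average payoff of the other converges to at
least $4$.
\end{ex}

\Pf On the unit square $u$ is strictly decreasing in $a$ and strictly increasing
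in $b$. This gives (\ref{A1}) and (\ref{A2}). We have $U(\emptyset)=(1,1,0)$. The
total payoff is $2+q_3$, $29+q_3$ or $30+q_3$ according as none, one or both of
players $1,2$ cooperate. This gives (\ref{A3}). The bound $2$ follows from
$u(a,0)\le1$.

On $\Gamma_1=\{q\in Q:q_1\ge\frac12\ge q_2\}$ we have $U_2\ge4$, and on
$\Gamma_2=\{q\in Q:q_2\ge\frac12\ge q_1\}$ we have $U_1\ge4$. Every path from $\zero$
to $\one$ contains a point with $\max(q_1,q_2)=\frac12$, so none is low.

Suppose that the last assertion fails for some robustly stable profile. By
Proposition \ref{rest} with $G=\{j\}$, we have $q_j\notin F_j(q)$ on $\Gamma_j$ for
$j=1,2$. So the connected set $\Gamma_j$ is the disjoint union of the relatively
open sets on which $\max F_j(q)<q_j$ and on which $\min F_j(q)>q_j$. Points with
$q_j=1$ belong to the first. Hence $\max F_j(q)<q_j$ throughout $\Gamma_j$.

On the box $[0,\frac12]^2\times[0,1]$ apply Kakutani's theorem to
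$$H(q)=\{(\min(f_1,\tfrac12),\min(f_2,\tfrac12),f_3):f\in F(q)\}.$$
A fixed point $q$ cannot have $q_j=\frac12$ for $j=1$ or $2$, since then
$q\in\Gamma_j$ and $\max F_j(q)<\frac12$. So the truncation has no effect, and
$q\in F(q)$ with $q\ne\one$. By Proposition \ref{rest} with $G=N$, the profile is
not robustly stable. This is a contradiction.
\EndPf

{\bfseries Remark:} The obstruction is caused entirely by the errors. In any of
our games, choose $\kappa$ so that $U(\emptyset)$ is interior to $\C_\kappa$, and let
everyone cooperate exactly on $\C_\kappa$. With exact observation, the players
defect together until $s^T$ enters this convex set, and they cooperate ever
after. In Example \ref{wall}, errors which tend to zero can prevent recovery for
these plans and for all other guarded plans.

\end{document}
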